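# Mean convex solitons of mean curvature flow in the Schwarzschild and Reissner–Nordström spaces: existence, asymptotics, and a Moser–Bernstein type result

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct complete, properly embedded, mean convex solitons of the mean curvature flow that are not slices in the Schwarzschild and Reissner–Nordström spaces of dimension $n+1\ge3$, for every mass $\mathfrak m>0$ and charge $|\mathfrak q|\le\mathfrak m$. They are rotational and form a connected family issuing from one explicit slice. The family contains spheres, a soliton with one cylindrical end, and asymptotically conical solitons of every aperture; the soliton constant varies along it. In the three-dimensional Schwarzschild space we also prove, without assuming symmetry, that a closed mean convex soliton contained in $\{r\le5\mathfrak m\}$ is a slice. The constant $5$ is optimal.

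**Keywords:** Warped products, Schwarzschild and Reissner–Nordström spaces, mean curvature flow solitons, entire graphs, bifurcation.

**2020 Mathematics Subject Classification:** 53E10, 53C42, 35B32.

## 1. Introduction

Let $\psi:\Sigma^n\to\mathbb R^{n+1}$, $n\ge2$, be a hypersurface with unit normal $N$ and mean curvature $H$. It is a *self-shrinker* if
$$H=-\langle\psi,N\rangle,$$
which means that it contracts homothetically under the mean curvature flow. Mean convex self-shrinkers are very rigid. Huisken [11] showed that the closed ones are round spheres. Colding and Minicozzi [6] proved that the complete embedded ones with polynomial volume growth are the products $\mathbb S^k\times\mathbb R^{n-k}$.

Alías, de Lira and Rigoli [1] extended the notion to warped products $I\times_fM^n$, replacing the position vector by the conformal field $K=f(t)\partial_t$. Their solitons satisfy $H=c\,\bar g(K,N)$ for a constant $c$, and a slice is a soliton exactly when the function $\zeta_c=nf'+cf^2$ vanishes on it. Gao and Ma [10] characterized the slices among closed strictly convex solitons of the hemisphere. In the Schwarzschild space, Colombo, Mari and Rigoli [7] excluded entire soliton graphs for $c\ge0$ and exhibited soliton slices for $c<0$. Batista, de Lima and Gomes [3] then obtained nonexistence and rigidity theorems in the Schwarzschild and Reissner–Nordström spaces, for solitons on which $\zeta_c$ keeps a sign. They left open the behavior of solitons that are not confined to a slab [3, Remark 5.5].

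In these two spaces $\zeta_c$ changes sign twice when $c<0$ is small. We ask whether the sign condition is only a limitation of the method: *must a complete mean convex soliton be a slice?* For closed solitons, Huisken's theorem suggests so. So does the theorem of Brendle [5] that closed embedded hypersurfaces of constant mean curvature in these spaces are slices.

We show that the answer is negative for all $n\ge2$, $\mathfrak m>0$ and $|\mathfrak q|\le\mathfrak m$, in both the closed and the noncompact case. There are an explicit radius $r_1$ and an explicit number $a_1>0$ such that a complete, properly embedded, mean convex soliton other than a slice exists for every $c\in(-a_1,0)$. These solitons belong to a connected family which starts at the slice $r=r_1$. For suitable values of $c$, the family contains spheres of every maximal radius $R>r_1$, a soliton with a cylindrical end, and solitons asymptotic to round cones of every half-angle in $(0,\pi/2)$ (see Sections 3 and 4). To our knowledge, no such examples were known.

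For $n=2$ and $\mathfrak q=0$ we have $r_1=5\mathfrak m$, and in this case we prove a converse: every entire soliton graph in $\{r\le5\mathfrak m\}$ is a slice, whatever the value of $c$. For $\mathfrak q=0$ we also find that the direction of the bifurcation at $r_1$ changes between $n=3$ and $n=4$ (see Section 5).

Shooting arguments for Euclidean self-shrinkers are due to Angenent [2], Kleene and Møller [13], and Drugan and Kleene [9]. Ours rests on an identity of Kazdan–Warner type [12]. The rigidity proof combines the traced Codazzi equation, as in Montiel [14], with a free weight, as in Bidaut-Véron and Véron [4].

## 2. Preliminaries

### 2.1. The ambient spaces

Fix $n\ge2$, $\mathfrak m>0$ and $|\mathfrak q|\le\mathfrak m$. Let $\overline M^{n+1}=(r_0,\infty)\times\mathbb S^n$, where $r_0^{n-1}=\mathfrak m+\sqrt{\mathfrak m^2-\mathfrak q^2}$, with the metric
$$\bar g=\frac{dr^2}{V}+r^2g_{\mathbb S^n},\qquad V=1-2\mathfrak mr^{1-n}+\mathfrak q^2r^{2-2n}\in(0,1).$$
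This is the Reissner–Nordström space, and $\mathfrak q=0$ gives the Schwarzschild space. It is a warped product with $f=r$ and $dt=dr/\sqrt V$.

We use the coordinate $\tau$ defined by $d\tau=dr/(r\sqrt V)$, in which
$$\bar g=r^2(d\tau^2+g_{\mathbb S^n}),\qquad K=\partial_\tau .$$
Functions of $r$ are also regarded as functions of $\tau$, and **a prime always denotes $d/d\tau$**. Thus
$$r'=r\sqrt V,\qquad(\sqrt V)'=(n-1)(\mathfrak mr^{1-n}-\mathfrak q^2r^{2-2n}).$$

### 2.2. Mean curvature flow solitons

Hypersurfaces are assumed connected, and $H$ is the trace of $-\overline\nabla N$. A *soliton* with constant $c$ satisfies $H=c\,\bar g(K,N)$. We call it *mean convex* if $H$ has no zeros, that is, if $c\ne0$ and $K$ is nowhere tangent. A closed mean convex soliton covers $\mathbb S^n$ by projection, so it is an entire graph.

Put
$$a=-c,\qquad\zeta=\zeta_c=n\sqrt V-ar^2,\qquad Z=-\zeta.$$
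Let $\tau=w$ be a graph over a domain of $\mathbb S^n$, and let $W=\sqrt{1+|Dw|^2}$. For the upward normal we have $\bar g(K,N)=r/W$ and $rH=\operatorname{div}(Dw/W)-n\sqrt V/W$. So the graph is a soliton if and only if
$$\operatorname{div}\Big(\frac{Dw}{W}\Big)=\frac{\zeta(w)}{W}.\tag{2.1}$$
This is equation (5.42) of [3], written in the variable $\tau$.

### 2.3. The soliton slices

Define
$$\gamma=\frac{n\sqrt V}{r^2},\qquad\lambda=n\big(2-(n+3)\mathfrak mr^{1-n}+(n+1)\mathfrak q^2r^{2-2n}\big).$$
Then $\zeta=r^2(\gamma-a)$ and $\gamma'=-\lambda/r^2$.

As a function of $x=r^{1-n}$, $\lambda$ is convex and equals $2n$ at $x=0$. If $|\mathfrak q|<\mathfrak m$, it is negative at $r_0$. If $|\mathfrak q|=\mathfrak m$, it equals $n(1-\mathfrak mx)(2-(n+1)\mathfrak mx)$. In both cases there is $\hat r>r_0$ such that $\lambda<0$ on $(r_0,\hat r)$, while $\lambda$ increases from $0$ to $2n$ on $[\hat r,\infty)$.

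Hence $\gamma$ increases from $0$ to $\hat a=\gamma(\hat r)$ and then decreases to $0$. For $0<a<\hat a$ there are exactly two soliton slices $\tau_-<\tau_+$, and $\zeta>0$ precisely between them. They coincide when $a=\hat a$.

The equation $\lambda=n$ has a single solution $r_1>\hat r$, given by
$$r_1^{n-1}=\tfrac12\Big((n+3)\mathfrak m+\sqrt{(n+3)^2\mathfrak m^2-4(n+1)\mathfrak q^2}\Big).$$
We set $\tau_1=\tau(r_1)$ and $a_1=\gamma(r_1)$. For $\mathfrak q=0$, $r_1^{n-1}=(n+3)\mathfrak m$.

We shall also need the function
$$\Omega=\frac{\zeta^2}{n}-\zeta'-n=\frac{a^2r^4}{n}-n(n+1)\mathfrak mr^{1-n}+n^2\mathfrak q^2r^{2-2n}.\tag{2.2}$$
At a zero of $\zeta$ we have $\zeta'=-\lambda$, and therefore $\Omega=\lambda-n$.

**Lemma 2.1.** *For $0<a<\hat a$ there is $\tau_\Omega>\tau_-$ such that $\Omega<0$ on $[\tau_-,\tau_\Omega)$ and $\Omega>0$ on $(\tau_\Omega,\infty)$. Moreover, $a^2r(\tau_\Omega)^{n+3}\le n^2(n+1)\mathfrak m$.*

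*Proof.* Write $\Omega=nr^4(a^2/n^2-\Gamma)$, where $\Gamma=(n+1)\mathfrak mr^{-n-3}-n\mathfrak q^2r^{-2n-2}$. The derivative of $\Gamma$ has the sign of $2n\mathfrak q^2r^{1-n}-(n+3)\mathfrak m$. So $\Gamma$, possibly after an interval of increase, decreases to $0$. Since $\Omega(\tau_-)=\lambda(\tau_-)-n<0$, the first assertion follows. The second follows from (2.2). ∎

## 3. Rotational mean curvature flow solitons

### 3.1. A shooting problem

Let $\theta\in[0,\pi]$ be the distance from a pole of $\mathbb S^n$. For $w=w(\theta)$, put $\alpha=\arctan w_\theta$ and $E=\sin^{n-1}\theta\,\sin\alpha$. Equation (2.1) becomes
$$E_\theta=\zeta(w)\sin^{n-1}\theta\,\cos\alpha.\tag{3.1}$$
The solution with $w(0)=p$ and $w_\theta(0)=0$ is obtained near $\theta=0$ by applying the contraction principle to
$$w=p+\int_0^\theta\tan\alpha,\qquad\sin\alpha=\sin^{1-n}\theta\int_0^\theta\zeta(w)\sin^{n-1}\theta\,\cos\alpha .$$
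It depends continuously on $(p,a)$. It is $C^{1,1}$ at the pole, hence smooth by elliptic regularity.

We continue it using the arclength $\sigma$ of the flat metric $d\theta^2+d\tau^2$:
$$\dot\theta=\cos\alpha,\qquad\dot\tau=\sin\alpha,\qquad\dot\alpha=\zeta(\tau)\cos\alpha-(n-1)\cot\theta\,\sin\alpha.\tag{3.2}$$

The parameters will range over
$$\mathcal D=\{P=(p,a):0<a<\gamma(p)\},$$
so that $\tau_-<p<\tau_+$. Since $\zeta(p)>0$, the angle $\alpha$ is initially positive. Let $(0,\sigma^*)$ be the maximal interval on which $0<\theta<\pi$ and $0<\alpha<\pi/2$. There $\theta$ and $\tau$ increase, with limits $\theta^*\le\pi$ and $\tau^*\le\infty$. From now on, the solution is considered only on this interval.

If $\theta^*<\pi$ and $\tau^*<\infty$, then $\sigma^*<\infty$, because $\dot\theta+\dot\tau\ge1$. The solution then extends past $\sigma^*$. Consequently $\mathcal D$ splits into three sets:

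- $\mathcal N$, where $\theta^*<\pi$, $\tau^*<\infty$ and $\alpha(\sigma^*)=\pi/2$;
- $\mathcal F$, where $\theta^*<\pi$, $\tau^*<\infty$ and $\alpha(\sigma^*)=0$;
- $\mathcal G$, where $\theta^*=\pi$ or $\tau^*=\infty$.

For $P\in\mathcal N$ we have $0\le\dot\alpha(\sigma^*)=-(n-1)\cot\theta^*$. Equality would force $\theta\equiv\alpha\equiv\pi/2$ by uniqueness, so $\theta^*>\pi/2$. For $P\in\mathcal F$ we have $0\ge\dot\alpha(\sigma^*)=\zeta(\tau^*)$. Equality would make the solution a slice, so $\zeta(\tau^*)<0$. Both exits are thus transversal, and **$\mathcal N$ and $\mathcal F$ are open**.

### 3.2. Auxiliary results

Let $\Phi$ be a primitive of $\zeta$, and set
$$j=\zeta\cos\alpha-n\cot\theta\,\sin\alpha,\qquad J=e^{(1-1/n)\Phi}\sin^n\theta\;j .$$

**Lemma 3.1.** *Every solution of (3.2) satisfies*
$$\dot J=-\Omega\,e^{(1-1/n)\Phi}\sin^n\theta\,\sin\alpha\,\cos\alpha.\tag{3.3}$$
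*Consequently, for $P\in\mathcal D$:*

1. *if $\Omega(p)>0$, then $P\in\mathcal F$;*
2. *if $\Omega<0$ on $[p,\tau^*)$, then $P\in\mathcal N$;*
3. *if $P\in\mathcal G$, then $p<\tau_\Omega$ and $j>0$ on $(0,\sigma^*)$.*

*Proof.* Using $\dot\alpha=j+\cot\theta\sin\alpha$, we obtain
$$\dot j=(\zeta'+n)\sin\alpha\cos\alpha-(\zeta\sin\alpha+n\cot\theta\cos\alpha)j-\zeta\cot\theta\sin^2\alpha.$$
Substitute $\cot\theta\sin\alpha=(\zeta\cos\alpha-j)/n$ in the last term. This gives
$$\dot j=-\Omega\sin\alpha\cos\alpha-\big((1-\tfrac1n)\zeta\sin\alpha+n\cot\theta\cos\alpha\big)j,$$
which is (3.3).

We have $J\to0$ as $\sigma\to0$. By Subsection 3.1, the limit of $J$ at $\sigma^*$ is positive on $\mathcal N$ and negative on $\mathcal F$. On $\mathcal G$ it is zero: either $\tau^*<\infty$ and $\sin\theta\to0$, or $\tau^*=\infty$ and $e^{(1-1/n)\Phi}(1+|\zeta|)\to0$. Since $\dot J$ has the sign of $-\Omega$, all three assertions follow from Lemma 2.1. ∎

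The next lemma controls the approach to the opposite pole.

**Lemma 3.2.** *Let $P\in\mathcal D\setminus\mathcal N$ and $0<\delta<1/7$. Suppose that $\theta^*>\pi-\delta$, and put $s=w(\pi-\delta)$. If $|\zeta|\le L$ on $[s,s+2]$ and $2L\delta^2<1$, then*
$$w_\theta<4L\sin\theta\quad\text{on }[\pi-\delta,\theta^*),\qquad\tau^*\le s+2L\delta^2.$$

*Proof.* The second inequality follows from the first by integration. Suppose that the first fails, and consider the first point at which $\tan\alpha\ge4L\sin\theta$. At that point $\tau<s+1$.

As long as $\tan\alpha\ge4L\sin\theta$ and $\tau\le s+2$, (3.2) gives
$$\dot\alpha\ge\frac{\sin\alpha}{2\sin\theta}-L\cos\alpha\ge\frac{\sin\alpha}{4\sin\theta}.$$
So $\alpha$ increases while $\sin\theta$ decreases, and the first of these two conditions persists. Also $d\alpha/d\tau\ge1/(4\delta)$, so $\tau$ gains at most $2\pi\delta<1$, and the second persists too. In particular $\tau^*<\infty$.

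Finally, $d\alpha/d\theta\ge\tan\alpha/(4\sin\theta)$, and $1/\sin\theta$ is not integrable at $\pi$. Hence $\theta^*<\pi$. Since $\alpha$ is increasing, $P\in\mathcal N$, a contradiction. ∎

For $P\in\mathcal G$, regard $u=-\cos\theta$ as a function of $\tau$. Then $u'=\sin\theta\cot\alpha>0$, and the inequality $j>0$ reads $Zu'<nu$. For $\tau_+<\tau<\tau^*$ we therefore have $u>0$ and
$$0<Y:=\frac{Zu'}{u}<n.$$
Integration yields
$$0<u(\tau)<-\cos\theta^*\le u(\tau)\exp\Big(n\int_\tau^\infty\frac{ds}{Z(s)}\Big).\tag{3.4}$$

### 3.3. The complete examples and their ends

**Proposition 3.3.** *For $P\in\mathcal G$, the graph of $w$ extends to a smooth, complete, properly embedded, mean convex soliton $\Sigma_P$. It has bounded second fundamental form and is not a slice.*

1. *If $\tau^*<\infty$, then $\Sigma_P$ is an entire graph, on which $\max r=r(\tau^*)$.*
2. *If $\tau^*=\infty$, then $\Sigma_P$ is diffeomorphic to $\mathbb R^n$, $\theta^*>\pi/2$, and along its end*
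$$\lim_{r\to\infty}r^2(\sin^2\theta-\sin^2\theta^*)=\frac{n-1}{|c|}\cos^2\theta^*.\tag{3.5}$$

The orbits of the rotation group have radius $r\sin\theta$. If $\theta^*=\pi$, (3.5) says that this radius tends to $\sqrt{(n-1)/|c|}$, the radius of the Euclidean shrinking cylinder. We then call the end *cylindrical*. If $\theta^*<\pi$, the end is at distance $O(1/r)$ from the cone $\{\theta=\theta^*\}$. We then call it *conical*, with half-angle $\pi-\theta^*$.

*Proof.* The function $w$ is strictly increasing, so its graph is not a slice.

Suppose that $\tau^*<\infty$. Then $\theta^*=\pi$, and Lemma 3.2 gives $w_\theta=O(\sin\theta)$. By (3.1), $w_{\theta\theta}$ is bounded. Thus $w\in C^{1,1}(\mathbb S^n)$, and $w$ is smooth by elliptic regularity.

Suppose that $\tau^*=\infty$. The graph is defined over the ball $\{\theta<\theta^*\}$, and it is a closed subset of the complete region $\{\tau\ge p\}$. So it is properly embedded and complete. By (3.4), $\theta^*>\pi/2$.

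From (3.2) we get $u''/u=Y-(n-1)-(n-Y)\cot^2\alpha$. Moreover $Z\sim ar^2$, $Z'/Z\to2$ and $Y'=YZ'/Z-Y^2/Z+Zu''/u$. Hence
$$Y'=Z(Y-n+1)-Z(n-Y)\cot^2\alpha+O(1).\tag{3.6}$$
In the rest of the proof $\tau$ is large, so that $Z$ is increasing.

By (3.6), $Y'\le Z(Y-n+1)+C_1$. If $Y\le n-1-(C_1+1)/Z$ held at some point, it would persist, with $Y'\le-1$. This contradicts $Y>0$. Hence $Y>n-1-(C_1+1)/Z$.

Put $u^*=-\cos\theta^*\le1$. Since $\int_\tau^\infty ds/Z\sim1/(2Z)$, we get
$$\log\frac{u^*}{u}=\int_\tau^\infty\frac YZ\,ds\ge\frac1{5Z}.$$
It follows that
$$\sin^2\theta=1-u^2\ge\frac1{5Z},\qquad Z\cot^2\alpha=\frac{Y^2u^2}{Z\sin^2\theta}\le5n^2.\tag{3.7}$$

Now (3.6) gives $Y'\ge Z(Y-n+1)-C_2$. As before, the inequality $Y\ge n-1+(C_2+1)/Z$ would persist, with $Y'\ge1$, contradicting $Y<n$. Thus $Y\to n-1$. Therefore $\log(u^*/u)\sim(n-1)/(2ar^2)$, which is (3.5).

Finally, $|H|=ar\cos\alpha$, and $n-1$ of the principal curvatures equal $\pm(\sqrt V\cos\alpha-\cot\theta\sin\alpha)/r$. Both quantities are bounded by (3.7). So the remaining principal curvature is bounded as well. ∎

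## 4. Existence of complete mean curvature flow solitons

### 4.1. Dependence on the parameters

The points $(p,\gamma(p))$ on the boundary of $\mathcal D$ correspond to the soliton slices. Let
$$P_1=(\tau_1,a_1),\qquad\mathcal G^*=\mathcal G\cup\{P_1\}.$$
We set $\tau^*(P_1)=\tau_1$ and $\theta^*(P_1)=\pi$.

**Lemma 4.1.** *Let $P_0=(p_0,\gamma(p_0))$.*

1. *If $P_i\in\mathcal D\setminus\mathcal N$ and $P_i\to P_0$, then $\tau^*(P_i)\to p_0$.*
2. *All points of $\mathcal D$ near $P_0$ lie in $\mathcal N$ if $p_0<\tau_1$, and in $\mathcal F$ if $p_0>\tau_1$.*

*Proof.* Fix a small $\delta>0$. The solutions of (3.1) with parameters $P_i$ converge to the constant $p_0$ on $[0,\pi-\delta]$. If $\theta^*(P_i)\le\pi-\delta$, then $\tau^*(P_i)=p_0+o(1)$. Otherwise, Lemma 3.2 gives $\tau^*(P_i)\le p_0+o(1)+2L\delta^2$, with $L$ independent of $i$ and $\delta$. This proves (1).

For the parameter $P_0$ we have $\Omega(p_0)=\lambda(p_0)-n$, which has the sign of $p_0-\tau_1$. If it is positive, apply Lemma 3.1(1). If it is negative, a sequence as in (1) would have $\Omega<0$ on $[p_i,\tau^*(P_i))$ for large $i$. This contradicts Lemma 3.1(2). ∎

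**Lemma 4.2.** *The function $\Lambda=\pi-\theta^*-1/r(\tau^*)$, where $1/r(\infty)=0$, is continuous on $\mathcal G^*$.*

*Proof.* Let $P_i\to P$ with $P_i\in\mathcal G$. If $P=P_1$, Lemma 4.1(1) gives $\tau^*(P_i)\to\tau_1$. Then $\theta^*(P_i)=\pi$ for large $i$, and we are done.

Let $P\in\mathcal G$. Continuous dependence on compact subintervals of $[0,\sigma^*)$ shows that $\tau^*$ and $\theta^*$ are lower semicontinuous at $P$.

If $\tau^*(P)<\infty$, Lemma 3.2 gives $\limsup\tau^*(P_i)\le\tau^*(P)+2L\delta^2$ for every small $\delta$. Hence $\tau^*(P_i)\to\tau^*(P)$, and $\theta^*(P_i)=\pi$ for large $i$.

If $\tau^*(P)=\infty$, then $\tau^*(P_i)\to\infty$, and $u_i(\tau)\to u(\tau)$ for each fixed large $\tau$. The exponential factor in (3.4) tends to $1$ as $\tau\to\infty$, uniformly for large $i$. Hence $\theta^*(P_i)\to\theta^*(P)$. ∎

**Lemma 4.3.** *If $P_i=(p_i,a_i)\in\mathcal G$ and $a_i\to0$, then $\theta^*(P_i)\to\pi/2$. In particular, $\Lambda(P_i)\to\pi/2$.*

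*Proof.* Define $s_i<\bar s_i$ by $a_ir(s_i)^2=1$ and $a_ir(\bar s_i)^2=2n$. Lemmas 2.1 and 3.1(3) give $r(p_i)\le Ca_i^{-2/(n+3)}$. Since $2/(n+3)<1/2$ and $(\log r)'<1$, we obtain $s_i-p_i\to\infty$.

For large $i$ we have $0<\zeta\le n$ on $[p_i,s_i]$, so $E$ increases there by (3.1). If $\tau^*$ is finite, then $E\to0$ as $\tau\to\tau^*$. Hence $\tau^*(P_i)>s_i$.

The integral of $\cot\alpha=d\theta/d\tau$ over $(p_i,s_i)$ is at most $\pi$. So there are unit intervals $I_i\subset(p_i,s_i)$ with $\int_{I_i}\cot\alpha\,d\tau\to0$. Choose points $t_i$ and $\bar t_i$, in the first and last thirds of $I_i$, at which $\cot\alpha\to0$. Integrating
$$\alpha'=\zeta\cot\alpha-(n-1)\cot\theta$$
between them gives $\int_{t_i}^{\bar t_i}\cot\theta\,d\tau\to0$. The oscillation of $\theta$ on $I_i$ tends to $0$, so $\theta(t_i)\to\pi/2$. Thus $E(t_i)\to1$, and by monotonicity $E(s_i)\to1$.

The intervals $[s_i,\bar s_i]$ have bounded length, and $|\zeta|\le2n$ on them. By (3.1),
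$$|(E^2)'|=2|\zeta|\sin^{2n-2}\theta\,\cos^2\alpha\le4n(1-E^2)$$
there, as long as $\tau<\tau^*$. Gronwall's inequality shows that $E\to1$ uniformly on this range. Hence $\tau^*(P_i)>\bar s_i$ and $u_i(\bar s_i)\to0$.

Beyond $\bar s_i$ we have $Z\ge a_ir^2/2$ and $\sqrt V\ge1/2$. So
$$\int_{\bar s_i}^\infty\frac{ds}Z\le\int_{r(\bar s_i)}^\infty\frac{4\,dr}{a_ir^3}=\frac1n.$$
By (3.4), $0<-\cos\theta^*(P_i)\le e\,u_i(\bar s_i)\to0$. In particular $\theta^*(P_i)<\pi$ for large $i$, so $\tau^*(P_i)=\infty$. ∎

### 4.2. Existence results via a connectedness argument

We use the following classical fact of plane topology (see [15]).

**Lemma 4.4.** *Let the boundary of a closed topological disc be divided into four consecutive arcs. Suppose that a compact subset of the disc meets every path joining the first arc to the third. Then it contains a connected set meeting the second and the fourth arcs.*

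**Theorem 4.5.** *Let $n\ge2$, $\mathfrak m>0$ and $|\mathfrak q|\le\mathfrak m$. There is a connected set $\mathcal C\subset\mathcal G^*$ containing $P_1$ with the following properties. Each $\Sigma_P$, $P\in\mathcal C\setminus\{P_1\}$, is a complete, properly embedded, rotational, mean convex soliton in $\overline M^{n+1}$, has bounded second fundamental form, and is not a slice. Among these solitons there are:*

1. *one with soliton constant $c$, for each $c\in(-a_1,0)$;*
2. *an entire graph with $\max r=R$, for each $R>r_1$;*
3. *one diffeomorphic to $\mathbb R^n$ with a cylindrical end;*
4. *one diffeomorphic to $\mathbb R^n$ with a conical end of half-angle $\omega$, for each $\omega\in(0,\pi/2)$.*

*In (2)–(4) the constant $c<0$ depends on the example.*

*Proof.* Put
$$\mathcal N^*=\mathcal N\cup\{(p,\gamma(p)):p<\tau_1\},\qquad\mathcal F^*=\mathcal F\cup\{(p,\gamma(p)):p>\tau_1\}.$$
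By Lemma 4.1, these sets are open in $\{0<a\le\gamma(p)\}$. They are disjoint, and the complement of their union is $\mathcal G^*$.

For $0<\varepsilon<a_1$, the set $\mathcal D_\varepsilon=\{\varepsilon\le a\le\gamma(p)\}$ is a closed topological disc, by Subsection 2.3. Take as second arc a small piece of the curve $a=\gamma(p)$ around $P_1$, and as fourth arc the segment $a=\varepsilon$. The two remaining arcs lie in $\mathcal N^*$ and $\mathcal F^*$, respectively. So every path joining them meets the compact set $\mathcal G^*\cap\mathcal D_\varepsilon$.

By Lemma 4.4, $\mathcal G^*$ contains a connected set meeting the second and fourth arcs. It can meet the second arc only at $P_1$. Therefore the component $\mathcal C$ of $\mathcal G^*$ containing $P_1$ has points with $a=\varepsilon$, for every $\varepsilon\in(0,a_1)$. Together with Proposition 3.3, this proves the general assertions and (1).

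By Lemmas 4.2 and 4.3, $\Lambda(\mathcal C)$ is an interval containing $\Lambda(P_1)=-1/r_1$ and values arbitrarily close to $\pi/2$. So every value in $(-1/r_1,\pi/2)$ is attained on $\mathcal C\setminus\{P_1\}$. By Proposition 3.3, the values $-1/R$, $0$ and $\omega$ give (2), (3) and (4). ∎

In the Schwarzschild space the first item takes the following explicit form.

**Corollary 4.6.** *Let $\mathfrak q=0$, $c<0$ and*
$$|c|\,\big((n+3)\mathfrak m\big)^{2/(n-1)}<n\sqrt{\frac{n+1}{n+3}}.$$
*Then there is a complete, properly embedded, mean convex soliton with constant $c$ that is not a slice.*

**Remark 4.7.** For a fixed $c<0$, Corollary 4.6 applies to every sufficiently small mass. Item (2) of Theorem 4.5 shows that the sign condition on $\zeta_c$ cannot be removed from Theorems 4.2 and 5.5 of [3]. Items (3) and (4) give examples in the unbounded case raised in [3, Remark 5.5].

## 5. Entire mean curvature flow graphs

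### 5.1. A sharp Moser–Bernstein type result

In the three-dimensional Schwarzschild space, the range of radii in Theorem 4.5(2) cannot be enlarged, even among graphs without symmetry.

**Theorem 5.1.** *Let $n=2$, $\mathfrak q=0$ and $c\in\mathbb R$. If $w\in C^\infty(\mathbb S^2)$ solves (2.1) and $r(w)\le5\mathfrak m$, then $w$ is constant.*

*Proof.* By scaling, assume that $\mathfrak m=1$. Then $\hat r=5/2$, $r_1=5$ and
$$0.0619<a_1=\tfrac2{25}\sqrt{3/5},\qquad\hat a=\tfrac8{25}\sqrt{1/5}<0.1432.$$

Integrating (2.1) gives $\int\zeta(w)/W=0$, so $a>0$. At a minimum point of $w$ we have $\zeta(w)\ge0$. Hence $a\le\hat a$ and $w\ge\tau_-$.

If $a\le a_1$, then $w\le\tau_1\le\tau_+$, so $\zeta(w)\ge0$. It follows that $\zeta(w)\equiv0$, and $w$ is constant. We may therefore assume $a_1<a\le\hat a$.

*Step 1: an integral criterion.* We claim that $w$ is constant if there is a smooth positive function $\mu$ on $[\tau_-,\tau_1]$ with
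$$\Omega\le2\mu Z,\qquad\mu'+\tfrac12\mu\max\{Z,0\}\le0.\tag{5.1}$$

Give the graph the metric induced by $d\tau^2+g_{\mathbb S^2}$. Let $\nu$ be its upward unit normal in this product, and let $S$ be the covariant derivative of $\nu$ along the graph. Put
$$\Theta=1/W,\qquad h=-\log\Theta\ge0,\qquad X=\nabla\tau.$$
Then $|X|^2=1-\Theta^2$, $\nabla X=-\Theta S$ and $\nabla\Theta=SX$. By (2.1), $\operatorname{tr}S=Z\Theta$.

The traced Codazzi equation is $\operatorname{div}S=\nabla\operatorname{tr}S-\Theta X$. For the traceless part $B=S-\frac12Z\Theta I$, it gives
$$\operatorname{div}B=\tfrac12(\Omega\Theta X+ZBX).$$
Let $\pm b$ be the eigenvalues of $B$, with $b\ge0$. Then $|B|^2=2b^2$ and $|BX|^2=b^2|X|^2$. We obtain
$$\operatorname{div}\frac{BX}\Theta=\tfrac12\Omega|X|^2-\frac{1+\Theta^2}{\Theta^2}\,b^2,\qquad
\operatorname{div}(hX)=-\frac{\langle BX,X\rangle}\Theta-Z\Big(\tfrac12|X|^2+h\Theta^2\Big).$$

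Choose $\chi(\tau)>0$ with $\chi'=-\mu\chi$, and let $\xi=\chi\,(BX/\Theta+\mu hX)$. Then
$$\frac{\operatorname{div}\xi}\chi=-\frac{1+\Theta^2}{\Theta^2}b^2-\frac{2\mu}\Theta\langle BX,X\rangle+\Big(\tfrac12\Omega+(\mu'-\mu^2)h\Big)|X|^2-\mu Z\Big(\tfrac12|X|^2+h\Theta^2\Big).$$
Since $|\langle BX,X\rangle|\le b|X|^2$, the sum of the first two terms is at most
$$\frac{\mu^2|X|^4}{1+\Theta^2}=\mu^2|X|^2\tanh h.$$
Also $2h\Theta^2=\beta|X|^2$, where $\beta=2h/(e^{2h}-1)$ satisfies $1-h\le\beta\le1$. Therefore
$$\frac{\operatorname{div}\xi}\chi\le|X|^2\Big(\mu^2(\tanh h-h)+\tfrac12(\Omega-2\mu Z)+h\big(\mu'+\tfrac12\mu\max\{Z,0\}\big)\Big).$$
By (5.1), the right side is nonpositive, and it is negative wherever $X\ne0$. The divergence theorem gives $X\equiv0$, proving the claim.

*Step 2: choice of the weight.* Define $\mu>0$ on $[\tau_-,\tau_1]$ by
$$2\mu=\sqrt V+\frac{ar^2}2+27a\Big(\frac{10}r-2\Big).$$
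Here $V=1-2/r$, $Z=ar^2-2\sqrt V$ and $\Omega=a^2r^4/2-6/r$. Hence
$$\Omega-2\mu Z=\Big(\frac{10}r-2\Big)(27a\zeta-1).$$
This is nonpositive, because $r\le5$ and
$$a\zeta=2a\sqrt V-a^2r^2\le\frac V{r^2}=\frac{r-2}{r^3}\le\frac1{27}.$$
So the first condition in (5.1) holds.

For the second, we compute
$$2r\mu'=1-a\sqrt V\,(270-r^3).$$
Where $Z\le0$ we have $\sqrt V\ge ar^2/2\ge2a$. Thus $2r\mu'\le1-290a_1^2<0$.

Where $Z>0$ we have $\tau>\tau_+$, so $5/2\le r\le5$. On this interval $\sqrt V=\gamma r^2/2\ge a_1r^2/2$. Consequently
$$2r\big(\mu'+\tfrac12\mu Z\big)=3-r+a^2r^2\Big(135-27r+\frac{r^3}4\Big)-a\sqrt V\,(540-54r-r^3)\le-ar^2Q(r),$$
where
$$Q(r)=\frac{a_1}2(540-54r-r^3)-a\Big(135-27r+\frac{r^3}4\Big)-\frac{3-r}{ar^2}.$$
The function $Q$ is concave on $[5/2,5]$, since $r^3$ and $(3-r)/r^2$ are convex there. From $0.0619<a_1<a<0.1432$ we get
$$Q(5/2)>12.03-10.24-1.30>0,\qquad Q(5)>4.487-4.475>0.$$
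Hence $Q>0$ on $[5/2,5]$, and (5.1) holds. ∎

Combining Theorems 4.5 and 5.1, we obtain the following.

**Corollary 5.2.** *Given $R$, the three-dimensional Schwarzschild space of mass $\mathfrak m$ contains a closed mean convex soliton, other than a slice, with $\max r=R$ if and only if $R>5\mathfrak m$.*

### 5.2. The direction of bifurcation

In low dimensions, solitons other than slices also exist beyond the range of Corollary 4.6.

**Proposition 5.3.** *Let $\mathfrak q=0$. Near $(w,a)=(\tau_1,a_1)$ in $C^{2,1/2}(\mathbb S^n)\times\mathbb R$, the nonconstant solutions of (2.1) depending only on $\theta$ are the points $\epsilon\ne0$ of a smooth curve $(w_\epsilon,a_\epsilon)$. For small $\epsilon\ne0$, we have $a_\epsilon>a_1$ if $n=2,3$, and $a_\epsilon<a_1$ if $n\ge4$.*

*Proof.* Use $\lambda=\lambda(\tau_+)$ as the parameter. Near $a_1$ it is a decreasing function of $a$ with nonzero derivative. With $w=\tau_++v$, equation (2.1) reads
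$$\Delta v-\frac{D^2v(Dv,Dv)}{1+|Dv|^2}=\zeta(\tau_++v).$$
Its linearization at $v=0$ is $\Delta+\lambda$. On functions of $\theta$, the eigenvalue $n$ of $-\Delta$ is simple, with eigenfunction $z=\cos\theta$.

By the Crandall–Rabinowitz theorem on bifurcation from a simple eigenvalue [8], the nearby nontrivial solutions form a smooth curve with $v-\epsilon z\perp z$. The symmetry $z\mapsto-z$ makes $\lambda$ even in $\epsilon$. Thus
$$v=\epsilon z+\epsilon^2v_2+O(\epsilon^3),\qquad\lambda=n+\lambda_2\epsilon^2+O(\epsilon^4).$$

For $a=a_1$, formula (2.2) becomes
$$\Omega=\frac{n(n+1)}{n+3}\big((r/r_1)^4-(r/r_1)^{1-n}\big).$$
At $\tau_1$ we have $(\log r)'=\sqrt{(n+1)/(n+3)}$ and $(\log r)''=(n-1)/(n+3)$. So the first two derivatives of $\Omega$ at $\tau_1$ are
$$\Omega_1=n(n+1)\sqrt{\frac{n+1}{n+3}},\qquad\Omega_2=\frac{n(n+1)(4+5n-n^2)}{n+3}.$$
By (2.2), $\zeta''(\tau_1)=-\Omega_1$. Hence $(\Delta+n)v_2=-\Omega_1z^2/2$, and
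$$v_2=\frac{\Omega_1}{n+2}\Big(\frac{z^2}2-\frac1n\Big).$$

Integrating (3.3) from pole to pole gives
$$\int_0^\pi\Omega(w)\,e^{(1-1/n)\Phi(w)}\sin^n\theta\,\sin\alpha\,d\theta=0.$$
In this identity, $\Phi(w)=\Phi(\tau_+)+O(\epsilon^2)$ and
$$\Omega(w)=\epsilon\Omega_1z+\epsilon^2\big(\lambda_2+\Omega_1v_2+\tfrac12\Omega_2z^2\big)+O(\epsilon^3),\qquad
\sin\alpha=-\sin\theta\Big(\epsilon+\epsilon^2\frac{\Omega_1z}{n+2}\Big)+O(\epsilon^3).$$
The mean of $z^2$ with respect to $\sin^{n+1}\theta\,d\theta$ is $1/(n+3)$. The terms of order $\epsilon^3$ therefore give
$$\lambda_2=\frac1{2(n+3)}\Big(\frac{6-n}{n(n+2)}\Omega_1^2-\Omega_2\Big)=\frac{n(n+1)(n^2-3n-2)}{2(n+2)(n+3)^2}.$$
This is negative for $n=2,3$ and positive for $n\ge4$. ∎

**Remark 5.4.** We have not proved the analogue of Theorem 5.1, with $r_1$ in place of $5\mathfrak m$, when $n\ge3$ or $\mathfrak q\ne0$. We also do not know whether the examples in Theorem 4.5 are unique up to rotation, or whether every complete mean convex soliton in these spaces is rotational.
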